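\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cc}{\hat{\mathbf{c}}}
\newcommand{\dl}{\boldsymbol{\delta}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\mathcal{G}_\theta}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eNN}{\varepsilon_{\mathrm{NN}}}
\newcommand{\ms}[1]{|\mkern-2mu|\mkern-2mu|#1|\mkern-2mu|\mkern-2mu|}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Trajectory Error Bound for NEOPIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

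\begin{abstract}
We give a short, self-contained proof of the main error estimate of
Muralikrishnan et al.\ for NEOPIC, a particle method for the Vlasov--Poisson
system whose field solver is a Fourier neural operator on measures. The
estimate bounds the trajectory error by a sampling term, a model term and a
time-stepping term. Its original proof rests on a uniform Lipschitz estimate
for the network, a separate uniform sampling estimate, and a pathwise Gronwall
argument that restricts the time step. We show that none of the three is
needed. Measured in mean square at the particles, the error passes through each
Fourier layer, each kick and each drift by one scalar inequality. The resulting
bound is also stronger: it holds in mean square and for every time step, its
exponential rate is at most half the original one, and its truncation constant
is explicit. We include a brief proof of representation equivalence and recover
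the uniform bound on the field error.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Particle methods for kinetic plasmas alternate between moving the particles and
computing the field that they generate. In the NEOPIC scheme of Muralikrishnan
et al.~\cite{neopic}, the second task is carried out by a neural operator whose
input is the empirical measure of the $N_p$ particles. The main quantitative
result on this scheme, \cite[Theorem~3]{neopic}, states that the expected
distance between the numerical particles and the exact characteristics is
$\mathcal{O}(N_p^{-1/2}+\eNN+\Delta t^2)$. Here $\eNN$ is the error of the
trained operator on the exact density, and the constants are given in terms of
the weights of the network.

The proof in~\cite{neopic} applies the network to three measures: that of the
numerical particles, that of a set of independent reference particles, and the
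exact density. One induction over the layers, with two coupled recursions,
compares the first two \cite[Lemma~2]{neopic}. Another compares the last two
\cite[Lemma~3]{neopic}. Both are uniform over the torus. The results enter a
pathwise recursion with random forcing, from which the half steps are
eliminated under a restriction on $\Delta t$.

In this work we drop the middle measure. The scheme uses the network only at the
particles, so we compare the features of each numerical particle directly with
the continuum features at its reference particle. We do so in the mean-square
norm over the particles and the random initial data. Averaging over the
particles does not increase this norm, and replacing an average of independent
terms by its expectation costs $\mathcal{O}(N_p^{-1/2})$. Nothing else about the
interaction of the particles is required. Our contributions are as follows.
\begin{enumerate}
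\item A single induction over the layers (Lemma~\ref{lem:field}) replaces both
  lemmas. It uses no modulus of continuity of the hidden functions and no
  uniform error estimate.
\item The time loop is estimated in the same norm, one kick or drift at a time
  (Theorem~\ref{thm:traj}). This yields \cite[Theorem~3]{neopic} under the same
  assumptions, with smaller constants and without a restriction on $\Delta t$.
\end{enumerate}
The other principal result of~\cite{neopic}, representation equivalence
\cite[Theorem~1]{neopic}, is proved here as Theorem~\ref{thm:reno}. Its original
proof is already short. We only remove the computation of the dual frame and the
appeal to an external composition theorem. No result of~\cite{neopic} is used in
any of our proofs.

\subsection{Related work}

We know of no proof of the trajectory bound other than that of~\cite{neopic},
which adapts the analysis of particle-in-cell schemes by Tranquilli et
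al.~\cite{trc}. From~\cite{neopic} we take the setting, the constants of the
network and the comparison with exact characteristics that start from the same
samples. This comparison is the classical synchronous coupling of mean-field
theory~\cite{sznitman}, where a displacement error and a Monte Carlo error are
combined for a force given by one integral against the measure. We perform that
step inside each layer.

Keriven et al.~\cite{kbv} compare a graph convolutional network with its
continuum version in the mean-square error at the sampled nodes, and Maskey et
al.~\cite{maskey} prove convergence for message passing networks. The idea of
comparing features at the nodes is therefore not new. In their convergence
theorems the nodes are independent samples and the bounds rest on concentration
inequalities. In Lemma~\ref{lem:field} the particles may be dependent, and only
the variance of a mean is used. Chen et al.~\cite{clr} obtain the rate
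$N_p^{-1/2}$ for continuous-depth transformers, whose velocity field depends on
the measure through one integral. Error bounds for the leapfrog method applied
to mean-field systems appear in~\cite{be}, and its interpretation as a
composition of kicks and drifts is standard~\cite{hlw}.

Section~\ref{sec:operator} recalls the operator and proves representation
equivalence. Section~\ref{sec:error} proves the error bounds, and
Section~\ref{sec:conclusions} concludes. The appendix discusses the truncation
constant and some variants of the estimate.

\section{Nonuniform Fourier neural operator}
\label{sec:operator}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix
norm, and $\Td=\mathbb{R}^d/(2\pi\mathbb{Z})^d$. Functions on $\Td$ are regarded
as periodic functions on $\mathbb{R}^d$, and trajectories are followed in
$\mathbb{R}^d$ without wrapping. Since the periodic distance is at most the
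Euclidean one, our trajectory bounds hold for both. A density $\rho$ is
identified with the measure $\rho\,d\x$.

\subsection{The operator}

Let $\mathcal{K}\subset\mathbb{Z}^d$ be a finite set of modes. For a probability
measure $\mu$ on $\Td$, the hidden functions $\uu^\ell_\mu:\Td\to\mathbb{R}^{d_v}$
start from the lifting, $\uu^0_\mu=\mathcal{P}$, and satisfy, for
$\ell=0,\dots,L-1$,
\begin{equation}
\begin{aligned}
  \uu^{\ell+1}_\mu(\x)&=\sigma\Big(\W_\ell\uu^\ell_\mu(\x)+\mathbf{b}_\ell
   +\mathrm{Re}\sum_{\kk\in\mathcal{K}}R_\ell(\kk)\,\cc^\ell_\mu(\kk)\,
    e^{\ii\kk\cdot\x}\Big),\\
  \cc^\ell_\mu(\kk)&=\int_{\Td}\uu^\ell_\mu(\y)\,e^{-\ii\kk\cdot\y}\,d\mu(\y).
\end{aligned}
\label{eq:layer}
\end{equation}
The learned field is $\G[\mu]=\mathcal{Q}\circ\uu^L_\mu$. Here $\W_\ell$ is a real
and $R_\ell(\kk)$ a complex $d_v\times d_v$ matrix,
$\mathbf{b}_\ell\in\mathbb{R}^{d_v}$, the activation $\sigma$ acts componentwise,
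and $\mathcal{Q}:\mathbb{R}^{d_v}\to\mathbb{R}^d$. In the last layer $\sigma$ is
the identity.

\paragraph{Constants of the network}
Let $L_{\mathcal{P}}$, $L_{\mathcal{Q}}$ and $L_\sigma\ge1$ be Lipschitz constants
of $\mathcal{P}$, $\mathcal{Q}$ and $\sigma$. In the last layer $L_\sigma$ may be
replaced by $1$ throughout. Set
\begin{equation*}
  r^\ell_0=\sum_{\kk}\|R_\ell(\kk)\|,\qquad
  r^\ell_1=\sum_{\kk}|\kk|\,\|R_\ell(\kk)\|,\qquad
  \Gamma_\ell=L_\sigma\big(\|\W_\ell\|+r^\ell_0\big).
\end{equation*}
A bound on $|\uu^\ell_\mu|$ also bounds $|\cc^\ell_\mu(\kk)|$, so
\eqref{eq:layer} gives
\begin{equation}
  |\uu^\ell_\mu|\le M_\ell,\qquad M_0=\sup|\mathcal{P}|,\qquad
  M_{\ell+1}=|\sigma(\mathbf{0})|+\Gamma_\ell M_\ell+L_\sigma|\mathbf{b}_\ell|.
  \label{eq:M}
\end{equation}
Finally, let $K_\theta=L_{\mathcal{Q}}K_L$ and $C_S=L_{\mathcal{Q}}c_L$, where
$K_0=L_{\mathcal{P}}$, $c_0=0$ and
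\begin{equation}
  K_{\ell+1}=\Gamma_\ell K_\ell+2L_\sigma r^\ell_1M_\ell,\qquad
  c_{\ell+1}=\Gamma_\ell c_\ell+L_\sigma r^\ell_0M_\ell .
  \label{eq:Kc}
\end{equation}
The constant $C_S$ is that of~\cite{neopic}. In place of $K_\theta$, that paper
uses $L_\theta=L_{\mathcal{Q}}\max(A_L,B_L)$, where $A_0=L_{\mathcal{P}}$, $B_0=0$
and
\begin{equation}
\begin{aligned}
  A_{\ell+1}&=L_\sigma\big(\|\W_\ell\|A_\ell+r^\ell_1M_\ell\big),\\
  B_{\ell+1}&=L_\sigma\big(\|\W_\ell\|B_\ell+r^\ell_0(A_\ell+B_\ell)
   +r^\ell_1M_\ell\big).
\end{aligned}
\label{eq:AB}
\end{equation}
Adding these two lines gives the first recursion in~\eqref{eq:Kc}, so that
\begin{equation}
  K_\ell=A_\ell+B_\ell,\qquad K_\theta\le2L_\theta .
  \label{eq:compare}
\end{equation}

\subsection{Representation equivalence}

This subsection is independent of the error analysis. A frame sequence
$\Psi=(\psi_i)_i$ in a Hilbert space is a frame for its closed span
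$\mathcal{M}_\Psi$. Let $T_\Psi:(a_i)_i\mapsto\sum_ia_i\psi_i$ be its synthesis
operator and $T_\Psi^\dagger$ the pseudo-inverse. We need only the
reconstruction formula~\cite{christensen},
\begin{equation}
  T_\Psi T_\Psi^\dagger=I\quad\text{on }\mathcal{M}_\Psi .
  \label{eq:reconstruct}
\end{equation}
Following Bartolucci et al.~\cite{reno}, we call a pair $(\Psi,\Phi)$ admissible
for a map $U$ if $\mathrm{Dom}\,U\subseteq\mathcal{M}_\Psi$ and
$\mathrm{Ran}\,U\subseteq\mathcal{M}_\Phi$. The aliasing error of a discrete map
$u$ is $U-T_\Phi\circ u\circ T_\Psi^\dagger$. The map $U$, with discrete maps
$u(\Psi,\Phi)$, is a representation equivalent neural operator (ReNO) if this
error vanishes for all admissible pairs.

Let $\mu=\sum_pw_p\delta_{\x_p}$, with distinct points $\x_p\in\Td$ and weights
$w_p>0$ that sum to one, and let $\mathcal{H}=L^2(\mu;\mathbb{R}^{d_v})$. Denote
by $U_\ell:\mathcal{H}\to\mathcal{H}$ the layer~\eqref{eq:layer}, and by
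$U_{\mathcal{Q}}\mathbf{f}=s(\mathcal{Q}\circ\mathbf{f}-\int\mathcal{Q}\circ\mathbf{f}\,d\mu)$
the output map, with a constant scale $s$. The implementation by direct
nonuniform transforms consists of maps $u_\ell$ and $u_{\mathcal{Q}}$ on arrays
of particle values. They are given by the same formulas at $\x=\x_p$, with each
integral written as a weighted sum over the particles. Let $\Psi_X$ be the
family $(\chi_{\{\x_p\}}\ee_i)_{p,i}$ of indicator functions of the particles
times unit vectors.

\begin{theorem}[Representation equivalence]
\label{thm:reno}
In this setting:
\begin{enumerate}
\item[(i)] $\Psi_X$ is an orthogonal basis of $\mathcal{H}$ with frame bounds
  $\min_pw_p$ and $\max_pw_p$, the map $T_{\Psi_X}^\dagger$ is evaluation at the
  particles, and $T_{\Psi_X}$ is its inverse.
\item[(ii)] In the particle basis, $U_\ell$, $U_{\mathcal{Q}}$ and the network
  $U_{\mathcal{Q}}\circ U_{L-1}\circ\dots\circ U_0$ are represented, with zero
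  aliasing error, by $u_\ell$, $u_{\mathcal{Q}}$ and their composition.
\item[(iii)] For each of these maps $U$, every pair of frames is admissible, and
  $U$ with $u(\Psi,\Phi)=T_\Phi^\dagger\circ U\circ T_\Psi$ is a ReNO.
\end{enumerate}
\end{theorem}

\begin{proof}
The evaluation $J\mathbf{f}=(\mathbf{f}(\x_p))_p$ is a bijection from
$\mathcal{H}$ to the arrays, with inverse $T_{\Psi_X}$. Hence
$T_{\Psi_X}^\dagger=J$ by~\eqref{eq:reconstruct}. Parseval's identity for the
orthonormal basis $(w_p^{-1/2}\chi_{\{\x_p\}}\ee_i)_{p,i}$ gives the frame
bounds, which proves (i). An integral against $\mu$ equals the weighted sum, so
$u=J\circ U\circ J^{-1}$ for each layer and for the output map. This relation is
preserved by composition, which proves (ii). Frames span their spaces and are
thus admissible, and for any admissible pair \eqref{eq:reconstruct} gives
$T_\Phi T_\Phi^\dagger\circ U\circ T_\Psi T_\Psi^\dagger=U$, which proves (iii).
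\end{proof}

\section{Error analysis}
\label{sec:error}

\subsection{Setting and notation}

Let the probability density $f(t,\x,\vv)$ on $\Td\times\mathbb{R}^d$ solve the
Vlasov--Poisson system with a neutralizing background,
\begin{equation}
\begin{gathered}
  \partial_tf+\vv\cdot\nabla_{\x}f+\tfrac qm\,\EE\cdot\nabla_{\vv}f=0,\qquad
  \rho=\int f\,d\vv,\qquad f(0)=f_0,\\
  \EE=-\nabla\phi,\qquad-\Delta\phi=\rho-(2\pi)^{-d}.
\end{gathered}
\label{eq:vp}
\end{equation}

\paragraph{The scheme}
Let $t_n=n\Delta t$, $\mu^n=\frac1{N_p}\sum_p\delta_{\x^n_p}$ and
$\mathbf{a}^n_p=\frac qm\G[\mu^n](\x^n_p)$. One leapfrog step consists of a kick,
a drift and a second kick,
\begin{equation}
\begin{gathered}
  \vv^{n+1/2}_p=\vv^n_p+\tfrac{\Delta t}2\mathbf{a}^n_p,\qquad
  \x^{n+1}_p=\x^n_p+\Delta t\,\vv^{n+1/2}_p,\\
  \vv^{n+1}_p=\vv^{n+1/2}_p+\tfrac{\Delta t}2\mathbf{a}^{n+1}_p .
\end{gathered}
\label{eq:kdk}
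\end{equation}

\paragraph{Assumptions} These are the assumptions of \cite[Section~5.1]{neopic}.
\begin{enumerate}
\item[(A1)] \textit{Regularity.} On $[0,T]$, $f$ solves~\eqref{eq:vp} classically
  with $\EE\in C^2([0,T]\times\Td)$, and the velocity support of $f_0$ is bounded.
\item[(A2)] \textit{Sampling.} The pairs $(\x^0_p,\vv^0_p)$ are independent, each
  with density $f_0$.
\item[(A3)] \textit{Architecture.} $\mathcal{P}$ is Lipschitz on $\Td$, and
  $\mathcal{Q}$ and $\sigma$ are Lipschitz.
\item[(A4)] \textit{Model error.}
  $\eNN=\sup_{t\le T}\|\G[\rho(t)]-\EE(t)\|_{L^\infty(\Td)}<\infty$.
\end{enumerate}

\paragraph{The mean-square norm}
For a random array $\mathbf{g}=(\mathbf{g}_p)_{p=1}^{N_p}$ let
\begin{equation*}
  \|\mathbf{g}\|_N^2=\frac1{N_p}\sum_p|\mathbf{g}_p|^2,\qquad
  \ms{\mathbf{g}}=\big(\Ex\|\mathbf{g}\|_N^2\big)^{1/2},\qquad
  \langle\mathbf{g}\rangle=\frac1{N_p}\sum_p\mathbf{g}_p .
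\end{equation*}
Functions act on arrays entry by entry, and a single vector is read as a constant
array. Jensen's inequality and the formula for the variance of a mean give
\begin{align}
  \ms{\langle\mathbf{g}\rangle}&\le\ms{\mathbf{g}}&&\text{for every array},
  \label{eq:jensen}\\
  \ms{\langle\mathbf{g}\rangle-\Ex\mathbf{g}_1}&\le MN_p^{-1/2}
  &&\text{for iid entries with }|\mathbf{g}_p|\le M,
  \label{eq:mc}
\end{align}
where iid means independent and identically distributed.

\subsection{The learned field at the particles}

\begin{lemma}[Field error at the particles]
\label{lem:field}
Assume (A3). Let $\bar\x_1,\dots,\bar\x_{N_p}$ be iid with law $\rho$ on $\Td$, and
let $\x_1,\dots,\x_{N_p}$ be any random points on the same probability space, with
empirical measure $\mu$. Then
\begin{equation*}
  \ms{\G[\mu](\x)-\G[\rho](\bar\x)}\le K_\theta\,\ms{\x-\bar\x}+C_SN_p^{-1/2}.
\end{equation*}
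\end{lemma}

\begin{proof}
Let $\dl=\x-\bar\x$. In layer $\ell$, write $\UU=\uu^\ell_\mu(\x)$,
$\bar\UU=\uu^\ell_\rho(\bar\x)$ and $D_\ell=\ms{\UU-\bar\UU}$, and fix a mode
$\kk$. Since $\uu^\ell_\rho$ is deterministic, the vectors
$\mathbf{g}_j=\bar\UU_je^{-\ii\kk\cdot\bar\x_j}$ are iid with mean
$\cc^\ell_\rho(\kk)$, and $|\mathbf{g}_j|\le M_\ell$ by~\eqref{eq:M}. Exchanging
first the features, then the positions, and then the average for the expectation,
\begin{equation}
\begin{aligned}
  \cc^\ell_\mu(\kk)e^{\ii\kk\cdot\x_p}-\cc^\ell_\rho(\kk)e^{\ii\kk\cdot\bar\x_p}
  &=\frac1{N_p}\sum_je^{\ii\kk\cdot(\x_p-\x_j)}(\UU_j-\bar\UU_j)\\
  &\quad+\frac1{N_p}\sum_j\big(e^{\ii\kk\cdot(\x_p-\x_j)}
    -e^{\ii\kk\cdot(\bar\x_p-\bar\x_j)}\big)\bar\UU_j\\
  &\quad+e^{\ii\kk\cdot\bar\x_p}\big(\langle\mathbf{g}\rangle-\Ex\mathbf{g}_1\big).
\end{aligned}
\label{eq:mode}
\end{equation}
The difference of exponentials has modulus at most $|\kk|(|\dl_p|+|\dl_j|)$.
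By~\eqref{eq:jensen} and~\eqref{eq:mc}, the three terms, as arrays in $p$, have
norms at most $D_\ell$, $2M_\ell|\kk|\,\ms{\dl}$ and $M_\ell N_p^{-1/2}$. Summing
over the modes in~\eqref{eq:layer} gives
\begin{equation}
  D_{\ell+1}\le\Gamma_\ell D_\ell
  +L_\sigma M_\ell\big(2r^\ell_1\ms{\dl}+r^\ell_0N_p^{-1/2}\big),
  \qquad D_0\le L_{\mathcal{P}}\ms{\dl}.
  \label{eq:D}
\end{equation}
Hence $D_\ell\le K_\ell\ms{\dl}+c_\ell N_p^{-1/2}$ by~\eqref{eq:Kc}, and the error
after applying $\mathcal{Q}$ is at most $L_{\mathcal{Q}}D_L$.
\end{proof}

\subsection{Convergence of trajectories and fields}

Let $(\bar\x_p,\bar\vv_p)$ be the exact characteristic that starts at
$(\x^0_p,\vv^0_p)$, so that $\bar\x_p'=\bar\vv_p$ and
$\bar\vv_p'=\bar{\mathbf{a}}_p:=\frac qm\EE(t,\bar\x_p)$. The characteristic flow
is deterministic and transports $f_0$ to $f(t)$. By (A2), the points
$\bar\x_p(t)$ are therefore iid with law $\rho(t)$. The truncation constant is
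\begin{equation}
  C_\tau=C_x+C_v,\qquad C_x=\tfrac16\sup|\bar{\mathbf{a}}'|,\qquad
  C_v=\tfrac1{12}\sup|\bar{\mathbf{a}}''|,
  \label{eq:Ctau}
\end{equation}
with suprema over $[0,T]$ and over all characteristics that start in the support
of $f_0$. Their velocities are bounded by (A1), and the chain rule bounds
$C_\tau$ in terms of this velocity bound, $|q/m|$ and $\|\EE\|_{C^2}$ (see also
Remark~\ref{rem:Ctau}).

\begin{theorem}[Trajectory error]
\label{thm:traj}
Assume (A1)--(A4), and let
\begin{gather*}
  e^n=\|\x^n-\bar\x(t_n)\|_N+\|\vv^n-\bar\vv(t_n)\|_N,\\
  \kappa=|q/m|K_\theta,\qquad\xi=|q/m|\big(C_SN_p^{-1/2}+\eNN\big).
\end{gather*}
Then, for every $\Delta t>0$ and $t_n\le T$,
\begin{equation}
  \big(\Ex(e^n)^2\big)^{1/2}\le t_n\,e^{(1+\kappa)t_n}\big(\xi+C_\tau\Delta t^2\big).
  \label{eq:main}
\end{equation}
In particular, with $\Lambda=2(1+2|q/m|L_\theta)$, the bound of
\cite[Theorem~3]{neopic} holds:
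\begin{equation}
  \Ex\,e^n\le e^{\Lambda t_n}\Big(4|q/m|\,t_n\big(C_SN_p^{-1/2}+\eNN\big)
  +C_\tau t_n\Delta t^2\Big).
  \label{eq:original}
\end{equation}
\end{theorem}

\begin{proof}
Let $\ee^n_x=\x^n-\bar\x(t_n)$, $\ee^n_v=\vv^n-\bar\vv(t_n)$ and
$\ee^n_a=\mathbf{a}^n-\bar{\mathbf{a}}(t_n)$. By Lemma~\ref{lem:field} and (A4),
\begin{equation}
  \ms{\ee^n_a}\le\kappa\,\ms{\ee^n_x}+\xi .
  \label{eq:force}
\end{equation}
Taylor's formula and the trapezoidal rule give
\begin{align*}
  \bar\x(t_{n+1})&=\bar\x(t_n)+\Delta t\,\bar\vv(t_n)
   +\tfrac{\Delta t^2}2\bar{\mathbf{a}}(t_n)+\boldsymbol\tau^n_x,
   &|\boldsymbol\tau^n_{x,p}|&\le C_x\Delta t^3,\\
  \bar\vv(t_{n+1})&=\bar\vv(t_n)+\tfrac{\Delta t}2
   \big(\bar{\mathbf{a}}(t_n)+\bar{\mathbf{a}}(t_{n+1})\big)+\boldsymbol\tau^n_v,
   &|\boldsymbol\tau^n_{v,p}|&\le C_v\Delta t^3.
\end{align*}
Subtracting these from~\eqref{eq:kdk} shows that $(\ee^{n+1}_x,\ee^{n+1}_v)$
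arises from $(\ee^n_x,\ee^n_v)$ by three successive updates,
\begin{equation*}
  \ee_v\leftarrow\ee_v+\tfrac{\Delta t}2\ee^n_a,\qquad
  \ee_x\leftarrow\ee_x+\Delta t\,\ee_v-\boldsymbol\tau^n_x,\qquad
  \ee_v\leftarrow\ee_v+\tfrac{\Delta t}2\ee^{n+1}_a-\boldsymbol\tau^n_v .
\end{equation*}
Consider the number $Y=\ms{\ee_x}+\ms{\ee_v}$, which is initially zero. Each
update raises $Y$ to at most $(1+\alpha)Y+\beta$, where, by~\eqref{eq:force}, the
three pairs $(\alpha,\beta)$ are
\begin{equation*}
  \big(\tfrac{\Delta t}2\kappa,\ \tfrac{\Delta t}2\xi\big),\qquad
  \big(\Delta t,\ C_x\Delta t^3\big),\qquad
  \big(\tfrac{\Delta t}2\kappa,\ \tfrac{\Delta t}2\xi+C_v\Delta t^3\big).
\end{equation*}
After $n$ steps, therefore, $Y\le e^{\sum\alpha}\sum\beta$, with
$\sum\alpha=(1+\kappa)t_n$ and $\sum\beta=t_n(\xi+C_\tau\Delta t^2)$. Since
$(\Ex(e^n)^2)^{1/2}\le Y$ by Minkowski's inequality, this is~\eqref{eq:main}.
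Finally, \eqref{eq:original} follows because $1+\kappa\le\Lambda/2$
by~\eqref{eq:compare}.
\end{proof}

\begin{remark}[Interpretation]
(a) A kick does not move the particles, so~\eqref{eq:force} always involves the
current position error. This is why nothing has to be eliminated and $\Delta t$
is unrestricted. The bound grows exponentially in time and does not assert linear
stability of the leapfrog method at large steps. (b) As in~\cite{neopic}, (A3)
requires a lifting that is Lipschitz on the torus. A nonconstant linear lifting
of the raw coordinates is covered by neither proof.
\end{remark}

The trajectory bound uses no estimate of the field away from the particles. If
one is wanted, it follows afterwards from the same computation. The next
statement contains \cite[Corollary~1]{neopic}.

\begin{corollary}[Field error]
\label{cor:field}
Under (A1)--(A4), for every $\Delta t>0$ and $t_n\le T$,
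\begin{equation*}
  \big(\Ex\|\G[\mu^n]-\EE(t_n)\|^2_{L^\infty}\big)^{1/2}
  \le L_\theta\,t_ne^{(1+\kappa)t_n}\big(\xi+C_\tau\Delta t^2\big)
  +C_SN_p^{-1/2}+\eNN .
\end{equation*}
\end{corollary}

\begin{proof}
We use the notation of the proof of Lemma~\ref{lem:field}, with $\mu=\mu^n$ and
$\rho=\rho(t_n)$. Replacing both evaluation points $\x_p$ and $\bar\x_p$
in~\eqref{eq:mode} by $\mathbf{0}$ gives
\begin{equation*}
  \ms{\cc^\ell_\mu(\kk)-\cc^\ell_\rho(\kk)}
  \le D_\ell+M_\ell\big(|\kk|\,\ms{\dl}+N_p^{-1/2}\big).
\end{equation*}
Hence $S_\ell=(\Ex\|\uu^\ell_\mu-\uu^\ell_\rho\|^2_{L^\infty})^{1/2}$ satisfies
$S_0=0$ and, by~\eqref{eq:layer},
\begin{equation*}
  S_{\ell+1}\le L_\sigma\big(\|\W_\ell\|S_\ell+r^\ell_0D_\ell
  +r^\ell_1M_\ell\ms{\dl}+r^\ell_0M_\ell N_p^{-1/2}\big).
\end{equation*}
The bound on $D_\ell$ and \eqref{eq:Kc}--\eqref{eq:compare} yield
$S_\ell\le B_\ell\ms{\dl}+c_\ell N_p^{-1/2}$ by induction. It remains to apply
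$\mathcal{Q}$ and to use $L_{\mathcal{Q}}B_L\le L_\theta$, (A4)
and~\eqref{eq:main}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The trajectory error bound for NEOPIC follows from the identity~\eqref{eq:mode}
for a single Fourier mode, the variance of a mean, and the triangle inequality in
one norm. The network need not be evaluated on the empirical measure of the
reference particles, and its Lipschitz continuity and sampling error need not be
established separately. The shorter argument gives a mean-square bound for all
time steps, at least halves the exponential rate, and removes a factor of four
from the sampling and model terms.

\appendix

\section{Additional remarks on the error analysis}

\begin{remark}[The truncation constant]
\label{rem:Ctau}
In~\cite{neopic}, $C_\tau$ is an unspecified constant that depends on
$\|\EE\|_{C^2}$ and the velocity bound, and it is enlarged during the proof to
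absorb three local error terms. Nothing is lost by the
choice~\eqref{eq:Ctau}. Indeed, suppose that one leapfrog step with the exact
field has position and velocity errors at most $C\Delta t^3$ for all small
$\Delta t$. The leading terms of these errors have sizes
$|\bar{\mathbf{a}}'|\Delta t^3/6$ and $|\bar{\mathbf{a}}''|\Delta t^3/12$. Letting
$\Delta t\to0$ gives $C_x,C_v\le C$, and so $C_x+C_v\le2C$.
\end{remark}

\begin{remark}[A smaller growth rate]
Positions and velocities may be weighted differently, as is common in mean-field
limits~\cite{lp}. For $\kappa>0$ and $Y=\sqrt\kappa\,\ms{\ee_x}+\ms{\ee_v}$, the
three values of $\alpha$ in the proof of Theorem~\ref{thm:traj} become
$\frac12\sqrt\kappa\,\Delta t$, $\sqrt\kappa\,\Delta t$ and
$\frac12\sqrt\kappa\,\Delta t$, and $C_x$ becomes $\sqrt\kappa\,C_x$. Thus
\begin{equation*}
  \sqrt\kappa\,\ms{\ee^n_x}+\ms{\ee^n_v}
  \le t_ne^{2\sqrt\kappa\,t_n}\big(\xi+(\sqrt\kappa\,C_x+C_v)\Delta t^2\big).
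\end{equation*}
\end{remark}

\begin{remark}[Mean subtraction]
On periodic domains the implementation in~\cite{neopic} replaces
$\mathbf{F}=\G[\mu^n](\x^n)$ by $\mathbf{F}-\langle\mathbf{F}\rangle$; a constant
scale can be absorbed into $\mathcal{Q}$. With
$\bar{\mathbf{F}}=\EE(t_n,\bar\x(t_n))$, the field error is then
$(\mathbf{F}-\bar{\mathbf{F}})-\langle\mathbf{F}-\bar{\mathbf{F}}\rangle-\langle\bar{\mathbf{F}}\rangle$.
Centring an array does not increase its norm. Moreover,
$\Ex\bar{\mathbf{F}}_1=\int\EE\rho\,d\x=\int\nabla\phi\,\Delta\phi\,d\x=0$ by
periodicity, so~\eqref{eq:mc} bounds the last term. Hence~\eqref{eq:main} holds
with the same $\kappa$ and with $C_S+\|\EE\|_{L^\infty}$ in place of $C_S$.
\end{remark}

\begin{remark}[Importance sampling]
Suppose that the initial particles are iid with a density $p^0$ that is positive
exactly where $f_0$ is. Let $\omega_p=(f_0/p^0)(\x^0_p,\vv^0_p)$, so that
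$\Ex\omega_1=1$, and assume that $\gamma^2=\Ex\omega_1^2<\infty$. Replace $1/N_p$
by $w_p=\omega_p/\sum_j\omega_j$ in $\mu^n$, $\|\cdot\|_N$, $\langle\cdot\rangle$
and~\eqref{eq:mode}. Then~\eqref{eq:jensen} is unchanged,
$\cc^\ell_\rho(\kk)=\Ex(\omega_1\mathbf{g}_1)$, and
\begin{equation*}
  \langle\mathbf{g}\rangle-\Ex(\omega_1\mathbf{g}_1)
  =\Big(\frac1{N_p}\sum_j\omega_j\mathbf{g}_j-\Ex(\omega_1\mathbf{g}_1)\Big)
  +\Big(1-\frac1{N_p}\sum_j\omega_j\Big)\langle\mathbf{g}\rangle .
\end{equation*}
Each term on the right has norm at most $\gamma M_\ell N_p^{-1/2}$. Therefore
Lemma~\ref{lem:field} and Theorem~\ref{thm:traj} hold with $2\gamma C_S$ in place
of $C_S$.
\end{remark}

\end{document}
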